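\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exam}{Example}
\def\tY{\mathcal{Y}}
\def\tZ{\mathcal{Z}}
\def\tP{\mathcal{P}}
\def\mR{\bm{R}}
\def\E{\mathbb{E}}
\def\OPT{\mathrm{OPT}}
\def\KL{\mathrm{KL}}
\def\Var{\mathrm{Var}}
\def\loss{\mathrm{Loss}}

\begin{document}

\begin{center}
{\Large\bf Order-free multiway clustering:\\[1mm] a sharp approximation threshold for tensor block models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how well the least-square fit of a tensor block model can be approximated in polynomial time. For an order-$K$ tensor, the known guarantee comes from clustering each mode separately, and it loses a factor proportional to $K$. We show that this loss disappears when the number of clusters may grow from $R$ to $R^\gamma$, for any $\gamma>1$. Up to a logarithmic factor in the number of clusters, one sweep through the modes attains the approximation ratio $\gamma/(\gamma-1)+\varepsilon$ for every order. No noise model or separation condition is needed. The ratio is optimal: improving on $\gamma/(\gamma-1)$ is NP-hard for binary tensors of large fixed order. The algorithm shrinks each mode by an operator derived from a Gaussian channel, and its analysis compares mutual information with $\log R$. As a consequence of the lower bound, the high-probability error bound of the least-square estimator cannot be matched in polynomial time with constants independent of the order, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
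\end{abstract}

\section{Introduction}

Multiway clustering summarizes a data tensor by partitioning each of its modes and reporting one mean per block. It is used for multi-tissue gene expression data, multilayer networks, and other arrays indexed by several kinds of objects. Wang and Zeng~\cite{wz} formalized the task as the tensor block model (TBM). They proved that the least-square estimator, which fits all modes jointly, has squared error of order $\sigma^2(\prod_kR_k+\sum_kd_k\log R_k)$. Here $\sigma$ is the noise level, and mode $k$ has dimension $d_k$ and $R_k$ clusters. Their theory concerns the global optimizer, while their alternating algorithm is only guaranteed to converge. This leaves a basic question: how much of the advantage of joint fitting is available to an efficient algorithm?

This paper answers the question in terms of the approximation ratio for the residual sum of squares. The starting point is the term $d_k\log R_k$ above. A partition costs $\log R_k$ nats per index, so a natural relaxation is to multiply this cost by a constant $\gamma>1$, that is, to allow about $R_k^\gamma$ clusters. We prove that the best ratio attainable for all orders is then exactly
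\[
\frac{\gamma}{\gamma-1}.
\]
For example, about $R^2$ clusters per mode give a ratio arbitrarily close to 2 for every order, and no smaller constant is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Clustering the modes separately has an unbounded ratio under the same relaxation.

{\bf Related work.} The first guarantees for matrix co-clustering combine a row clustering with a column clustering~\cite{adk,phg}. Jegelka, Sra and Banerjee~\cite{jsb} extended this method to tensors under the name CoTeC and obtained the ratio $O(K)$. With the bicriteria $k$-means algorithm of~\cite{mmsw}, the same method gives $K+\varepsilon$ using $O(R\log(1/\varepsilon))$ clusters. We know of no published guarantee in which both the ratio and the number of clusters are independent of $K$. The problem inherits the hardness of $k$-means~\cite{acks}, but by~\cite{mmsw} that hardness fades once extra clusters are allowed.

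A second line of work studies recovery under random noise~\cite{chi,hlwz,zc}. Han et al.~\cite{hlwz} found a gap between statistical and computational limits under the hypergraphic planted clique conjecture. Our upper bounds hold for arbitrary data. Our lower bounds use only worst-case assumptions, as in the work of Zhang, Wainwright and Jordan~\cite{zwj} on sparse regression.

The proofs borrow several ideas. Removing a part of the input that every solution must pay for is the principle of the local-ratio method~\cite{be} and of the shrinkage step in Frequent Directions~\cite{glpw}. Decomposing a measure through Gaussian observations is stochastic localization~\cite{eldan,em}. We also use the radii of Mettu and Plaxton~\cite{mp}, channel simulation by rejection sampling~\cite{hjmr}, and reverse hypercontractivity in the manner of~\cite{lvv}. The main new ingredient is a shrinkage operator suited to partitions.

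\section{Preliminaries}

Let $\tY\in\mathbb{R}^{d_1\times\cdots\times d_K}$ with all $d_k\ge2$, and put $N=\prod_kd_k$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\preceq$ for the positive semidefinite order. Logarithms are natural. The mode-$k$ unfolding of $\tY$ is the matrix whose $d_k$ rows are the mode-$k$ slices. A $d_k\times d_k$ matrix with subscript $k$ acts on mode $k$, so $H_k\tY$ means $\tY\times_kH_k$. Matrices acting on different modes commute. For $H\succeq0$ and a matrix or vector $g$, we set $\|g\|_H^2=\mathrm{tr}(g^THg)$.

We identify a clustering of $[d]$ with the orthogonal projection $Q$ that averages within clusters. The $k$-means cost of this clustering for the rows of $g$ is $\|g\|^2_{I-Q}$. The density of a subset of a finite set is its relative size.

\section{Tensor block model}

For $\mR=(R_1,\ldots,R_K)$, let $\tP_{\mR}$ be the set of tensors with at most $R_k$ distinct mode-$k$ slices for every $k$. These are the tensors that are constant on the blocks of some clusterings with at most $R_1,\ldots,R_K$ clusters. The least-square estimator of~\cite{wz} attains
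\[
\OPT(\mR)=\min_{\Theta\in\tP_{\mR}}\|\tY-\Theta\|^2 .
\]
We write $\tP_R$ and $\OPT(R)$ when all $R_k$ equal $R$. Given clusterings $Q_1,\ldots,Q_K$, the best fit consists of the block averages, and its residual is
\[
\loss(Q_1,\ldots,Q_K)=\|\tY-Q_1\cdots Q_K\tY\|^2=\langle\tY,(I-Q_1\cdots Q_K)\tY\rangle .
\]
This loss is at most the sum of the $K$ mode-wise $k$-means costs, which explains the factor $K$ in~\cite{jsb}. Extra clusters alone do not remove that factor.

\begin{exam}[Failure of mode-wise clustering]\label{ex}
Let $K\ge2$. Index every mode by $x_k=(x_{k,0},\ldots,x_{k,t})\in\{\pm1\}^{t+1}$, and set
\[
\tY(x_1,\ldots,x_K)=\sum_{k=1}^Kx_{k,0}+\sqrt2\sum_{j=1}^t\prod_{k=1}^Kx_{k,j}.
\]
Clustering by $x_{k,0}$ shows that $\OPT(2)\le2tN$. In each mode, the slices are the vertices of a box whose shortest side, of length $\ell$, is in direction $0$. A cluster of size $a$ costs at least $(a-1)\ell^2/2$, with equality only for singletons and for pairs in that direction. Exact $k$-means with $2^t$ clusters therefore discards $x_{k,0}$ in every mode, and the resulting loss is $KN$. The ratio to $\OPT(2)$ is at least $K/(2t)$.
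\end{exam}

The $t$ product terms in this example are shared by all modes, so discarding them costs the same whether one mode does it or all do. An algorithm has to pass this information from one mode to the next.

\section{Approximation guarantees}

In this section we state matching upper and lower bounds. All proofs are in the Appendix.

\begin{theorem}[Order-free approximation]\label{thm:sharp}
Fix $\gamma>1$ and $\varepsilon>0$. There is a randomized algorithm that, given a real tensor $\tY$ of any order, $\mR$, and $\zeta\in(0,1)$, runs in time polynomial in $N$ and $1/\zeta$. It returns clusterings with at most $C_{\gamma,\varepsilon}R_k^\gamma\log^3d_k$ clusters in mode $k$ such that
\[
\E\,\loss(Q_1,\ldots,Q_K)\le\Big(\frac{\gamma}{\gamma-1}+\varepsilon\Big)\OPT(\mR)+\zeta\|\tY\|^2 .
\]
Neither $C_{\gamma,\varepsilon}$ nor the polynomial depends on $K$.
\end{theorem}

The last term accounts for numerical integration. For an integer tensor, $\OPT(\mR)$ is either at least $1/2$ or zero, and the latter case is recognized by counting distinct slices. The guarantee is thus purely multiplicative for binary tensors, and for integer entries bounded by a polynomial in $N$. Keeping the best of several runs gives it with high probability.

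The logarithmic factor matters when $R_k$ is small. It can be removed at the price of a universal constant in the ratio.

\begin{theorem}[Dimension-free number of clusters]\label{thm:const}
For every $\gamma\ge1$, the conclusion of Theorem~\ref{thm:sharp} holds with at most $576R_k^\gamma$ clusters in mode $k$ and with the ratio
\[
C\min\Big\{\frac{\gamma}{\gamma-1},\ 1+\max_k\log_2R_k\Big\},
\]
where $C$ is a universal constant and $1/0=\infty$.
\end{theorem}

Next we show that the ratio in Theorem~\ref{thm:sharp} cannot be lowered for any $\gamma$.

\begin{theorem}[Matching hardness]\label{thm:hard}
For every $\gamma>1$ and $\varepsilon>0$ there are $K_0$ and $\kappa>0$ such that the following problem is NP-hard for each fixed $K\ge K_0$. Given a binary order-$K$ tensor with all dimensions equal to $d$, an integer $R\ge d^\kappa$, and $\delta>0$, distinguish
\[
\OPT(R)\le\delta\qquad\text{from}\qquad\OPT(\lfloor R^\gamma\rfloor)>\Big(\frac{\gamma}{\gamma-1}-\varepsilon\Big)\delta .
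\]
\end{theorem}

Since $R\ge d^\kappa$, we may apply Theorem~\ref{thm:hard} with a slightly larger $\gamma$ to cover algorithms that use $R^\gamma\,\mathrm{polylog}(d)$ clusters. Theorems~\ref{thm:sharp} and~\ref{thm:hard} therefore determine the optimal order-free ratio, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Equivalently, the critical exponent for the ratio $1+\varepsilon$ is $\gamma=1+1/\varepsilon$. Table~\ref{tab} compares the guarantees.

\begin{table}[h]
\centering
\begin{tabular}{l|cc}
Method&Clusters per mode&Approximation ratio\\\hline
CoTeC~\cite{jsb}&$R$&$O(K)$\\
CoTeC with~\cite{mmsw}&$O(R\log(1/\varepsilon))$&$K+\varepsilon$\\
Theorem~\ref{thm:const}&$O(R)$&$O(\log R)$\\
Theorem~\ref{thm:const}&$O(R^\gamma)$&$O(\gamma/(\gamma-1))$\\
Theorem~\ref{thm:sharp}&$O(R^\gamma\log^3d)$&$\gamma/(\gamma-1)+\varepsilon$\\\hline
NP-hard for large $K$ (Theorem~\ref{thm:hard})&$R^\gamma\,\mathrm{polylog}(d)$&$\gamma/(\gamma-1)-\varepsilon$
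\end{tabular}
\caption{Guarantees relative to $\OPT(R)$, for $R\ge2$ and equal dimensions $d$.}\label{tab}
\end{table}

\section{Algorithm}

\subsection{Sequential shrinkage}

We reduce the problem to a question about a single point set. Let $g$ be a matrix with rows $g_1,\ldots,g_d$, and let $R$ be a positive integer.

\begin{defn}[Certificate]
Let $c\in(0,1]$ and $\beta\ge1$. A matrix $H\succeq0$ is \emph{$c$-resistant} for $(g,R)$ if
\[
\|g-\theta\|_H^2\ge c\,\|g\|_H^2\quad\text{for every matrix $\theta$ with at most $R$ distinct rows.}
\]
A \emph{$(\beta,c)$-certificate} is a $c$-resistant matrix $H\preceq I$ together with a random clustering $Q$ such that $I-\E Q\preceq\beta H$.
\end{defn}

In words, $H$ selects a part of the data that covers everything $Q$ loses, and $R$ clusters must leave a fraction $c$ of this part unexplained. For fixed $c$, the resistant matrices form a convex cone. Algorithm~\ref{alg} removes the selected part before moving to the next mode, so that nothing is charged twice.

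\begin{algorithm}[h]
\caption{Multiway clustering by sequential shrinkage}\label{alg}
\begin{algorithmic}[1]
\State Set $\tZ_0=\tY$.
\For{$k=1,\ldots,K$}
\State Construct a certificate $(H_k,Q_k)$ for the mode-$k$ unfolding of $\tZ_{k-1}$ and $R_k$.
\State Compute $\hat H_k$ with $0\preceq\hat H_k\preceq I$ and $\|\hat H_k-H_k\|_{\rm op}\le\xi$.
\State Set $\tZ_k=(I-\hat H_k)^{1/2}\tZ_{k-1}$.
\EndFor
\State Draw $Q_1,\ldots,Q_K$ independently, and return them with the block averages of $\tY$.
\end{algorithmic}
\end{algorithm}

\begin{prop}[Reduction to one mode]\label{prop:sweep}
If every step uses a $(\beta,c)$-certificate, then the expected loss of Algorithm~\ref{alg} is at most $(\beta/c)\big(\OPT(\mR)+3K\xi\|\tY\|^2\big)$.
\end{prop}

\subsection{Certificate selection}\label{sec:cert}

Resistant matrices come from a Gaussian channel. For a non-empty $U\subseteq[d]$, draw $X$ uniformly from $U$ and observe $W_t=\sqrt t\,g_X+Z$, where $Z$ is an independent standard Gaussian vector. Let $I_U(t)$ be the mutual information between $X$ and $W_t$. For $s\in(0,\infty]$, define $J_{U,s}\succeq0$ by
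\[
f^TJ_{U,s}f=\int_0^s\E\,\Var(f_X\mid W_t)\,dt,\qquad f\in\mathbb{R}^d .
\]
We use $s=\infty$ only when the rows indexed by $U$ are distinct. In that case $I_U(\infty)=\log|U|$.

\begin{prop}[Information inequality]\label{prop:info}
We have $\|g\|^2_{J_{U,s}}=2I_U(s)$. If $I_U(s)>\log R$, then $J_{U,s}$ is $c$-resistant with $c=1-\log R/I_U(s)$.
\end{prop}

This is where the constant in Theorem~\ref{thm:sharp} comes from. Running the channel until it carries $\gamma\log R$ nats gives $c=1-1/\gamma$. It remains to replace the channel output by one of about $R^\gamma$ labels. This takes some care, because different parts of the point set may live at different scales.

\begin{prop}[Existence of certificates]\label{prop:cert}
Let $n=2R^\gamma$ with $\gamma\ge1$. There is a universal constant $C$ such that every $g$ has the following certificates.
\begin{enumerate}
\item[(a)] One with at most $288n$ clusters, $\beta=2$ and $c=(1-\log R/\log n)/C$.
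\item[(b)] For $0<\epsilon\le1/2$ with $(1+\epsilon)^2<\gamma$, one with at most $C_\epsilon n\log^3d$ clusters,
\[
\beta=\frac{1+2\epsilon}{1-\epsilon}\qquad\text{and}\qquad c=\frac{1-(1+\epsilon)^2/\gamma}{1+C\epsilon}.
\]
\end{enumerate}
\end{prop}

Both constructions are efficient; see Appendix~\ref{sec:time}.

\section{Extension to statistical estimation}

Suppose that $\tY=\Theta_{\rm true}+\sigma\mathcal{E}$, where $\Theta_{\rm true}\in\tP_{\mR}$ and $\mathcal{E}$ has independent standard Gaussian entries. Any preliminary estimator $\tilde\Theta$, such as a low-rank fit, can be passed to Algorithm~\ref{alg}. If $\alpha$ is the ratio in Theorem~\ref{thm:sharp} or~\ref{thm:const}, the triangle inequality shows that the resulting block tensor $\hat\Theta$ satisfies
\[
\big(\E[\|\hat\Theta-\Theta_{\rm true}\|^2\mid\tilde\Theta]\big)^{1/2}\le(1+\sqrt\alpha)\|\tilde\Theta-\Theta_{\rm true}\|+\sqrt\zeta\,\|\tilde\Theta\| .
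\]
With extra clusters, converting an estimate into a clustering thus costs a factor independent of $K$.

The lower bound also has a statistical consequence. Put $p=\prod_kR_k+\sum_kd_k\log R_k$. Theorem~1 of~\cite{wz} shows that, with universal constants $C_1,C_2$, the least-square estimator satisfies
\begin{equation}\label{eq:wz}
\mathbb{P}\big(\|\hat\Theta-\Theta_{\rm true}\|^2>C_1\sigma^2p\big)\le e^{-C_2p}\quad\text{for all }\Theta_{\rm true}\in\tP_{\mR}.
\end{equation}

\begin{cor}[Computational barrier]\label{cor}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For all $C_1,C_2>0$ there are $\gamma>1$ and $K_0$ with the following property. For each $K\ge K_0$, no randomized polynomial-time estimator with at most $R_k^\gamma$ clusters in mode $k$ satisfies~\eqref{eq:wz} for all dimensions, $\mR$ and $\sigma$. This holds even if $\mR$ and $\sigma$ are known.
\end{cor}

The gap here is a factor that grows with $K$, which is weaker than the polynomial gaps obtained from average-case conjectures~\cite{hlwz}. In exchange, it follows from a worst-case assumption in the correctly specified model. The proof uses both the block-valued output and the exponentially small failure probability.

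\section{Conclusion}

We have determined the trade-off between the number of clusters and the order-free approximation ratio for tensor block models. Together with Example~\ref{ex}, the result shows that coupling the modes gives an unbounded improvement over clustering them separately, and that this improvement is available in polynomial time. Our analysis is theoretical, and the constants in the cluster counts are large. The lower bound needs a large order, so it does not identify the best ratio for a given small $K$. We also do not know whether the logarithmic factor in Theorem~\ref{thm:sharp} can be removed while keeping the sharp constant.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:sweep}}

Define $\Omega=I-\prod_k(I-H_k)$, and define $\hat\Omega$ in the same way from the $\hat H_k$. Then $\|\Omega-\hat\Omega\|_{\rm op}\le K\xi$, and telescoping gives
\[
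I\succeq\hat\Omega=\sum_k\hat H_k\prod_{j<k}(I-\hat H_j).
\]
Let $\Theta$ attain $\OPT(\mR)$, and put $\Theta_{k-1}=\prod_{j<k}(I-\hat H_j)^{1/2}\Theta$. These factors act on modes other than $k$, so $\Theta_{k-1}$ still has at most $R_k$ distinct mode-$k$ slices. Both $\tZ_{k-1}$ and $\tZ_{k-1}-\Theta_{k-1}$ have norm at most $\|\tY\|$. Resistance of $H_k$ now gives
\begin{align}
\OPT(\mR)&\ge\langle\tY-\Theta,\hat\Omega(\tY-\Theta)\rangle=\sum_k\|\tZ_{k-1}-\Theta_{k-1}\|^2_{\hat H_k}\notag\\
&\ge c\sum_k\|\tZ_{k-1}\|^2_{\hat H_k}-2K\xi\|\tY\|^2\ \ge\ c\,\langle\tY,\Omega\tY\rangle-3K\xi\|\tY\|^2.\label{eq:lower}
\end{align}

Next let $D_k=I-\E Q_k$. We have $0\preceq I-H_k\preceq I-D_k/\beta$. Tensor products preserve the order of positive semidefinite matrices, so $\Omega\succeq I-\prod_k(I-D_k/\beta)$. For $a_k\in[0,1]$, the function $u\mapsto1-\prod_k(1-ua_k)$ is concave on $[0,1]$ and vanishes at zero. Applying this in a common eigenbasis of the $D_k$ gives
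\[
\beta\,\Omega\succeq I-\prod_k(I-D_k)=I-\E[Q_1\cdots Q_K].
\]
The expected loss is therefore at most $\beta\langle\tY,\Omega\tY\rangle$. Combining this with~\eqref{eq:lower} completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:info}}

The identity of Guo, Shamai and Verd\'u~\cite{gsv} states that, for any distribution of $X$ on $[d]$,
\begin{equation}\label{eq:immse}
2I(X;W_s)=\int_0^s\E\,\mathrm{tr}\,\mathrm{Cov}(g_X\mid W_t)\,dt .
\end{equation}
This is the first claim. Let $\theta$ have at most $R$ distinct rows. Conditioning reduces expected variance, so
\[
\E\,\mathrm{tr}\,\mathrm{Cov}(g_X-\theta_X\mid W_t)\ge\E\,\mathrm{tr}\,\mathrm{Cov}(g_X\mid W_t,\theta_X).
\]
Integrate, and apply~\eqref{eq:immse} conditionally on $\theta_X$. Since $\theta_X$ is a function of $X$ with entropy at most $\log R$,
\[
\|g-\theta\|^2_{J_{U,s}}\ge2I(X;W_s\mid\theta_X)=2I_U(s)-2I(\theta_X;W_s)\ge2I_U(s)-2\log R .
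\]
The case $s=\infty$ follows by taking limits.\qed

\subsection{Proof of Proposition~\ref{prop:cert}}

\subsubsection{Notations}

Let $P_x^t=N(\sqrt t\,g_x,I)$ and $P_U^t=|U|^{-1}\sum_{x\in U}P_x^t$. Write $p_x=\mathbb{P}(X=x\mid W_t)$ for the posterior, and $\E_x$ for expectation given $X=x$. Since $p_y\le\min\{1,dP_y^t/dP_x^t\}\le(dP_y^t/dP_x^t)^{1/2}$, we have
\begin{equation}\label{eq:post}
\E_x\,p_y\le\exp(-t\|g_x-g_y\|^2/8).
\end{equation}
An observation at a smaller $t$ can be simulated from one at a larger $t$. Hence $\E\Var(f_X\mid W_t)$ is non-increasing in $t$, and $I_U$ is concave by~\eqref{eq:immse}, with $I_U(0)=0$.

\subsubsection{Auxiliary results}

The first lemma handles all scales at once, up to a constant factor.

\begin{lemma}\label{lem:coarse}
There are a clustering $Q^0$ with at most $288n$ clusters and a $(1-\log R/\log n)$-resistant matrix $A\preceq I$ such that $\Phi:=\|g\|^2_{I-Q^0}\le C_0\|g\|_A^2$, where $C_0=5184$.
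\end{lemma}

\begin{proof}
If $g$ has at most $72n$ distinct rows, group equal rows and take $A=0$. Assume otherwise.

\emph{Radii.} Let $\mathbb{B}(x,r)=\{y\in[d]:\|g_y-g_x\|\le r\}$. For $\lambda>0$, let $r_x$ be the smallest $r$ with $r^2|\mathbb{B}(x,r)|\ge\lambda$. Equivalently,
\[
r_x=\min_{j\in[d]}\max\{\ell_j(x),\sqrt{\lambda/j}\},
\]
where $\ell_j(x)$ is the $j$th smallest of the distances $\|g_y-g_x\|$, $y\in[d]$. In particular, $|r_x-r_y|\le\|g_x-g_y\|$. Put $\pi_x=r_x^2/\lambda\in[1/d,1]$. The sum $\sum_x\pi_x$ is continuous and non-increasing in $\lambda$. It equals the number of distinct rows for small $\lambda$, and it equals 1 for large $\lambda$. Choose $\lambda$ so that $\sum_x\pi_x=72n$.

\emph{The clustering.} Scan the indices in order of increasing $r_x$. If some existing center is within distance $4r_x$ of $x$, assign $x$ to it. Otherwise make $x$ a center. This defines $Q^0$, and
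\[
\Phi\le16\sum_xr_x^2=1152\lambda n .
\]
The balls $\mathbb{B}(x,r_x)$ around the centers are disjoint. If $x$ is a center and $y\in\mathbb{B}(x,r_x)$, then $r_y>r_x/2$. Indeed, otherwise $y$ was scanned earlier, and its center is within distance $3r_x$ of $x$. Each of these balls thus has $\pi$-mass at least $|\mathbb{B}(x,r_x)|r_x^2/(4\lambda)\ge1/4$, so there are at most $288n$ centers.

\emph{A separated sample.} Mark each $x$ independently with probability $\pi_x/18$. Let $S$ consist of the marked $x$ for which $\mathbb{B}(x,r_x/2)$ contains no other marked index. This ball has fewer than $4\lambda/r_x^2$ elements, each with radius at most $3r_x/2$, so its $\pi$-mass is at most 9. It follows that
\[
\pi_x/36\le\mathbb{P}(x\in S)\le\pi_x/18 .
\]
With $m=|S|$ we obtain $\E m\ge2n$, and hence $\E[m\mathbf{1}\{m\ge n\}]\ge n$.

\emph{The matrix.} Define
\[
A=\frac\lambda9\,\E\Big[\mathbf{1}\{m\ge n\}\frac{m}{\log m}J_{S,\infty}\Big].
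\]
By Proposition~\ref{prop:info}, $A$ is $(1-\log R/\log n)$-resistant, and $\|g\|_A^2\ge2\lambda n/9\ge\Phi/C_0$.

It remains to show $A\preceq I$. Fix $S$ with $m\ge n\ge2$. For any $f$,
\[
\Var(f_X\mid W_t)=\tfrac12\sum_{x\ne y}p_xp_y(f_x-f_y)^2\le2\sum_{x\in S}f_x^2\,p_x(1-p_x).
\]
By~\eqref{eq:post} and the separation of $S$,
\[
\E[p_x(1-p_x)]=\frac1m\E_x[1-p_x]\le\frac1m\min\{1,me^{-tr_x^2/32}\}.
\]
The right side has integral $32(1+\log m)/(mr_x^2)\le80\log m/(mr_x^2)$ over $t\in(0,\infty)$. Therefore
\[
f^TAf\le\frac{160\lambda}9\sum_x\frac{f_x^2}{r_x^2}\,\mathbb{P}(x\in S)\le\frac{160}{162}\|f\|^2.\qedhere
\]
\end{proof}

The second lemma turns a bound on divergence into a tail bound, at a slightly weaker signal.

\begin{lemma}\label{lem:renyi}
For $s,\epsilon>0$ and $s'=(1+\epsilon)s$,
\[
\int\big(dP_x^s/dP_U^s\big)^\epsilon\,dP_x^s\le\exp\big(\epsilon\,\KL(P_x^{s'}\|P_U^{s'})\big).
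\]
\end{lemma}

\begin{proof}
Translate the rows so that $g_x=0$. Let $\varphi_t$ be the density of $P_U^t$ with respect to the standard Gaussian measure. The Gaussian noise operator $T_\rho$ satisfies $T_\rho\varphi_t=\varphi_{\rho^2t}$. Borell's reverse hypercontractive inequality~\cite{borell} states that $\|T_\rho\varphi\|_b\ge\|\varphi\|_a$ for positive $\varphi$, whenever $b\le a<1$ and $\rho^2\le(1-a)/(1-b)$. Here $\|\varphi\|_0=\exp(\E\log\varphi)$. Taking $\varphi=\varphi_{s'}$, $a=0$, $b=-\epsilon$ and $\rho^2=1/(1+\epsilon)$ gives $\E\varphi_s^{-\epsilon}\le\exp(-\epsilon\,\E\log\varphi_{s'})$, which is the claim.
\end{proof}

\subsubsection{Proof of part (a)}

Take $Q=Q^0$ and $H=(A+I-Q^0)/2$ from Lemma~\ref{lem:coarse}. Then $H\preceq I$ and $I-Q\preceq2H$. Resistance follows from $H\succeq A/2$ and $\|g\|_H^2\le(1+C_0)\|g\|_A^2/2$.\qed

\subsubsection{Proof of part (b)}

Take $Q^0,A,\Phi$ from Lemma~\ref{lem:coarse}. If $\Phi=0$, use $Q=Q^0$ and $H=I-Q^0$. Otherwise put $s_j=(1+\epsilon)^j/\Phi$ for integers $j$. Let $L$ be the least positive integer with $s_{L-1}\ge2d\log d/(\epsilon^2\Phi)$, so that $L=O_\epsilon(\log d)$. Set
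\[
B=\log(576n)+\log(4L)+2 .
\]

\emph{Step 1: grouping by scale.} Start with $U=[d]$. For $x\in U$ and $0\le j\le L$, take an estimate of $\KL(P_x^{s_j}\|P_U^{s_j})$ with error at most 1. The \emph{level} of $x$ is the largest $j$ whose estimate is at most $B$, if there is one.

At least half of the indices in $U$ have a level. Indeed, at least half lie in a cluster $\Gamma$ of $Q^0$ with $|\Gamma\cap U|\ge|U|/(576n)$. Rows in one cluster have squared distance at most $2\Phi$. For such an index $x$, convexity of the divergence gives
\[
\KL(P_x^{s_0}\|P_U^{s_0})\le\log(576n)+\KL(P_x^{s_0}\|P_{\Gamma\cap U}^{s_0})\le\log(576n)+1\le B-1 .
\]
Hence some level $j$ is shared by a set $G\subseteq U$ with $|G|\ge|U|/(4L)$. Record $G$ as a group, with $U_G=U$ and $s_G=s_{j-1}$. Remove $G$ from $U$ and repeat, recomputing the levels. This partitions $[d]$ into at most $4L\log d+1$ groups.

\emph{Step 2: the matrix.} Put $H_G=(|G|/s_G)J_{G,s_G}$. For $X$ uniform on $G$, monotonicity in $t$ gives
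\begin{equation}\label{eq:sand}
|G|\,\E\Var(f_X\mid W_{s_G})\le f^TH_Gf\le\sum_{x\in G}f_x^2 .
\end{equation}
Thus $\sum_GH_G\preceq I$, and
\[
H:=\frac1{1+2\epsilon}\Big(\sum_GH_G+\epsilon^2(I-Q^0)+\epsilon A\Big)\preceq I .
\]

Suppose $G$ has level $j<L$, and let $t=s_{j+1}=(1+\epsilon)^2s_G$. The level is maximal, and $P_G^t\le4L\,P_{U_G}^t$. Therefore
\[
I_G(t)=\frac1{|G|}\sum_{x\in G}\KL(P_x^t\|P_{U_G}^t)-\KL(P_G^t\|P_{U_G}^t)\ge B-1-\log(4L)\ge\log n .
\]
By concavity, $I_G(s_G)\ge\log n/(1+\epsilon)^2$. Proposition~\ref{prop:info} shows that $H_G$ is $c'$-resistant with $c'=1-(1+\epsilon)^2/\gamma$. So is $A$.

Let $H'$ be the sum of $\epsilon A$ and these $H_G$. It is $c'$-resistant, and $H'\preceq(1+2\epsilon)H$. The groups of level $L$ contribute at most $2d\log d/s_{L-1}\le\epsilon^2\Phi$ to $\sum_G\|g\|_{H_G}^2$, because $I_G\le\log d$. Since $\epsilon\Phi\le C_0\|g\|^2_{H'}$, we get
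\[
(1+2\epsilon)\|g\|_H^2\le\|g\|_{H'}^2+2\epsilon^2\Phi\le(1+2C_0\epsilon)\|g\|_{H'}^2 .
\]
Hence $H$ is $c'/(1+2C_0\epsilon)$-resistant.

\emph{Step 3: the random clustering.} Put $\Lambda=e^{B+1}\epsilon^{-1/\epsilon}$ and $M=\lceil4\Lambda\log(1/\epsilon)\rceil$. For each group $G$, draw independent proposals $w_1,\ldots,w_M$ from $P_{U_G}^{s_G}$, shared by all members of $G$. Write $h_x=dP_x^{s_G}/dP_{U_G}^{s_G}$. An index $x\in G$ accepts each $w_i$ independently with probability $\min\{h_x(w_i)/\Lambda,1\}$. It joins the cluster labeled $(G,i)$ for the first $i$ that it accepts. Indices that accept nothing form additional clusters according to $Q^0$. The resulting clustering $Q$ has at most
\[
(4L\log d+1)M+288n=O_\epsilon(n\log^3d)
\]
clusters.

By Lemma~\ref{lem:renyi} and Markov's inequality, $P_x^{s_G}(h_x>\Lambda)\le\Lambda^{-\epsilon}e^{\epsilon(B+1)}=\epsilon$. Thus
\[
z_x:=\int\min\{h_x,\Lambda\}\,dP_{U_G}^{s_G}\ge1-\epsilon .
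\]
The probability that $x$ accepts nothing is $(1-z_x/\Lambda)^M\le\epsilon^2$. Given that it accepts something, its first accepted proposal has density $\min\{h_x,\Lambda\}/z_x$ with respect to $P_{U_G}^{s_G}$. The law of this proposal is therefore at most $P_x^{s_G}/(1-\epsilon)$.

Fix $f\in\mathbb{R}^d$. Cluster means minimize squared error, so we may bound $\|f\|_{I-Q}^2$ using any constant on each cluster. On the cluster $(G,i)$, use the posterior mean $\E[f_X\mid W_{s_G}=w_i]$, with $X$ uniform on $G$. On the additional clusters, use $Q^0f$. Taking expectations and applying~\eqref{eq:sand},
\[
\E\|f\|_{I-Q}^2\le\frac1{1-\epsilon}\sum_Gf^TH_Gf+\epsilon^2\|f\|^2_{I-Q^0}\le\frac{1+2\epsilon}{1-\epsilon}f^THf .
\]
This is the inequality $I-\E Q\preceq\beta H$.\qed

\subsection{Proofs of Theorems~\ref{thm:sharp} and~\ref{thm:const}}

Combine Propositions~\ref{prop:sweep} and~\ref{prop:cert}. In part (b), $\beta/c\to\gamma/(\gamma-1)$ as $\epsilon\to0$. In part (a), use the smallest $c$ over the modes and note that
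\[
\Big(1-\frac{\log R}{\log n}\Big)^{-1}=1+\frac{\log R}{\log(2R^{\gamma-1})}\le\min\Big\{\frac\gamma{\gamma-1},\ 1+\log_2R\Big\}.
\]
Take $\xi=c\zeta/(6K\beta)$. Appendix~\ref{sec:time} shows that all estimates can be computed in polynomial time with total failure probability at most $\zeta/2$. If Step~1 ever finds no group of the required size, return one cluster per mode. The loss never exceeds $\|\tY\|^2$, so failures add at most $\zeta\|\tY\|^2/2$ to its expectation.\qed

\subsection{Proof of Theorem~\ref{thm:hard}}

We use two published results.

\emph{Hypergraph vertex cover}~\cite{dgkr}, in the bounded-degree form of~\cite[Theorem 5]{gl}. For $m_0\ge3$ and $\eta>0$ there is $\Delta(m_0,\eta)$ such that the following two cases are NP-hard to distinguish for $m_0$-uniform hypergraphs of degree at most $\Delta(m_0,\eta)$: some vertex cover has density at most $(1+\eta)/(m_0-1)$, or every vertex cover has density at least $1-\eta$.

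\emph{Expanders}~\cite{alon}. For every $\lambda>0$ there is $T$ such that, for all large even $q$, one can construct in time polynomial in $q$ a $T$-regular graph on $[q]$ whose random walk has all nontrivial eigenvalues in $[-\lambda,\lambda]$.

For a stationary walk $z_1,\ldots,z_K$ on such a graph and functions $f_k:[q]\to[0,1]$,
\begin{equation}\label{eq:walk}
\E\prod_kf_k(z_k)\le\prod_k\E f_k(z_k)+K\lambda .
\end{equation}
To see this, replace the transitions one at a time by independent resampling. Each replacement changes one operator by at most $\lambda$ in norm.

\begin{lemma}\label{lem:hyper}
For $\gamma>1$ and $\xi\in(0,1)$ there are positive integers $r,m,\Delta$ with $\gamma r<m$ such that the following cases are NP-hard to distinguish for $m$-uniform hypergraphs of degree at most $\Delta$.

\textup{(Yes)} Some vertex set of density at least $1/\gamma-\xi$ has at most $r$ vertices in each edge.

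\textup{(No)} Every vertex set of density at least $\xi$ contains an edge.
\end{lemma}

\begin{proof}
Given $m_0$, let $t$ be the least integer with $(1-1/m_0)^t<1/\gamma$. As $m_0\to\infty$ we have $t/m_0\to\log\gamma$. We can therefore fix $m_0\ge3$ with
\[
\Big(1-\frac{1+1/m_0}{m_0-1}\Big)^t\ge\frac1\gamma-\xi .
\]
Put $m=m_0^t$ and $r=(m_0-1)^t$. Starting from $\rho_1=\xi$, define
\[
\eta_i=\min\{\rho_i/4,1/m_0\},\qquad\Delta_i=\Delta(m_0,\eta_i),\qquad\rho_{i+1}=\rho_i^2/(8\Delta_i).
\]
Reduce a single satisfiability instance to $t$ vertex cover instances $(V_i,E_i)$, with parameters $\eta_i$. Form the hypergraph on $V_1\times\cdots\times V_t$ whose edges are the products $e_1\times\cdots\times e_t$ with $e_i\in E_i$. It is $m$-uniform and has degree at most $\Delta=\prod_i\Delta_i$.

If the instance is satisfiable, the product of the complements of the small covers gives (Yes).

Suppose it is not. A subset of $V_i$ of density at least $\rho_i/2$ contains at least $\rho_i|V_i|/4$ edges, since deleting one vertex from each of its edges leaves a set of density at most $\eta_i$. We show by downward induction on $i$ that every subset of $V_i\times\cdots\times V_t$ of density at least $\rho_i$ contains a product of edges. The case $i=t$ has just been proved. For $i<t$, at least a fraction $\rho_i/2$ of its fibers along $V_i$ have density at least $\rho_i/2$. As $|E_i|\le\Delta_i|V_i|$, some edge $e_i$ is contained in at least a fraction $\rho_{i+1}$ of the fibers. Apply the induction hypothesis to the set indexing these fibers. The case $i=1$ is (No).
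\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take a hypergraph from Lemma~\ref{lem:hyper}, and in this proof let $n$ be its number of vertices. Fix $K\ge K_0:=m\Delta$.

\emph{Construction.} Color the edges greedily with $K$ colors so that intersecting edges have different colors. Mode $k$ consists of $n$ \emph{clouds}, each with $m$ \emph{positions}. Every edge of color $k$ receives a cloud, whose positions are occupied by its vertices. Every vertex not covered by color $k$ occupies one position in a cloud of its own. All other positions are empty. Thus each vertex $v$ has a cloud $u_k(v)$ and a position $a_k(v)$ in mode $k$.

An index in mode $k$ is a cloud together with a string in $[q]^m$, which has one \emph{symbol} per position. So $d=nq^m$. Take an expander on $[q]$ with $\lambda=\xi/K$ and degree $T$. Put $\tau=\xi/(nKT)$ and $R=nq^r\ge d^{r/m}$. Because $\gamma r<m$, we can choose $q$ polynomial in $n$ such that
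\begin{equation}\label{eq:q}
nT/q\le\xi\qquad\text{and}\qquad R^\gamma\le(\xi/K)(\tau q)^m .
\end{equation}
Let $S_v$ be the set of entries $(x_1,\ldots,x_K)$ such that each $x_k$ lies in cloud $u_k(v)$, and the symbols of $x_1,\ldots,x_K$ at positions $a_1(v),\ldots,a_K(v)$ form a walk in the expander. All $S_v$ have the same size $\mu=q^{Km}(T/q)^{K-1}$. Let $\tY$ be the indicator of $\bigcup_vS_v$. Its size is polynomial in $n$.

For $v\ne v'$, the sets $S_v$ and $S_{v'}$ are disjoint unless they use the same clouds. In that case they use different positions, and $|S_v\cap S_{v'}|\le\mu T/q$. By~\eqref{eq:q},
\[
(1-\xi)n\mu\le\|\tY\|^2\le n\mu .
\]

\emph{Yes case.} Let $V^*$ be the set in (Yes). Cluster the indices by their cloud and by their symbols at the positions occupied by $V^*$. This uses at most $R$ clusters per mode, and the indicator of $\bigcup_{v\in V^*}S_v$ is constant on the blocks. Hence
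\[
\OPT(R)\le\delta:=(1-1/\gamma+\xi)n\mu .
\]

\emph{No case.} Fix clusterings with at most $R^\gamma$ clusters each, and put $Q=Q_1\cdots Q_K$. Call position $a$ \emph{heavy} at an index $x$ if at least a fraction $\tau$ of the cluster of $x$ shares both its cloud and its symbol at $a$. Call $x$ \emph{full} if all $m$ positions are heavy at $x$. A cluster has at most $1/\tau$ heavy symbols for each cloud and position. So each cloud has at most $R^\gamma\tau^{-m}$ full indices, which by~\eqref{eq:q} is at most a fraction $\xi/K$ of the cloud.

Let $b_{k,v}$ be the probability that $a_k(v)$ is heavy at a uniform index of cloud $u_k(v)$. Choose one uniform index independently from every cloud of every mode. Consider the vertices $v$ such that, for every $k$, the index chosen from $u_k(v)$ is not full and has $a_k(v)$ heavy. These vertices contain no edge, since the index chosen for that edge would be full. Their density is thus less than $\xi$. Taking expectations gives
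\[
\frac1n\sum_v\prod_kb_{k,v}\le\xi+K\cdot\frac\xi K=2\xi .
\]
Let $S_v'\subseteq S_v$ consist of the entries for which $a_k(v)$ is heavy at $x_k$ for every $k$. A uniform entry of $S_v$ consists of a stationary walk and independent uniform remaining symbols. Averaging over the remaining symbols and applying~\eqref{eq:walk} gives $|S'_v|\le(\prod_kb_{k,v}+\xi)\mu$. If $\tY'$ is the indicator of $\bigcup_vS'_v$, then $\|\tY'\|^2\le3\xi n\mu$.

Every nonzero entry of $\tY-\tY'$ lies in some $S_v$ and has some $k$ for which $a_k(v)$ is not heavy at $x_k$. Fix a block, a pair $(v,k)$, and all indices other than $x_k$. Membership in $S_v$ restricts $x_k$ to one cloud and to at most $T$ symbols at position $a_k(v)$. Each of these symbols that is not heavy accounts for less than a fraction $\tau$ of the cluster. Hence $\tY-\tY'$ has average at most $nKT\tau=\xi$ on every block. As $Q\tY$ has entries in $[0,1]$,
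\[
\|Q\tY\|^2=\langle\tY',Q\tY\rangle+\langle Q(\tY-\tY'),\tY\rangle\le3\xi n\mu+\xi n\mu .
\]
The loss $\|\tY\|^2-\|Q\tY\|^2$ is therefore at least $(1-5\xi)n\mu$.

The ratio between the two cases is $(1-5\xi)/(1-1/\gamma+\xi)$, which tends to $\gamma/(\gamma-1)$ as $\xi\to0$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

Put $\alpha=(1+\sqrt{2C_1/C_2})^2$, and choose $\gamma>1$ with $\gamma/(\gamma-1)>\alpha+2$. Take an instance $(\tY_0,R,\delta)$ from Theorem~\ref{thm:hard} with $\varepsilon=1$. Run the supposed estimator on $\tY_0+\sigma\mathcal{E}$, where $\sigma^2=2\delta/(C_2p)$. The Gaussian entries can be simulated to the polynomial precision that the estimator reads.

In the first case of Theorem~\ref{thm:hard}, some $\Theta\in\tP_R$ has $\|\tY_0-\Theta\|^2\le\delta$. The likelihood ratio of $N(\tY_0,\sigma^2I)$ to $N(\Theta,\sigma^2I)$ has second moment at most $e^{\delta/\sigma^2}=e^{C_2p/2}$. By~\eqref{eq:wz} and the Cauchy--Schwarz inequality, $\|\hat\Theta-\Theta\|^2\le C_1\sigma^2p$ holds on our input with probability at least $1-e^{-C_2p/4}$, which tends to 1. On this event, $\|\hat\Theta-\tY_0\|^2\le\alpha\delta$.

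In the second case, every permitted output has $\|\hat\Theta-\tY_0\|^2>(\alpha+1)\delta$. The estimator would thus solve an NP-hard problem in randomized polynomial time.\qed

\section{Time complexity}\label{sec:time}

A certificate depends only on the Gram matrix of the rows, so we may take $g_x\in\mathbb{R}^d$. Forming the Gram matrices and applying the shrinkage cost $O(N\sum_kd_k)$ operations. The remaining work in one mode is polynomial in $d$, $1/\xi$ and the logarithm of the inverse failure probability, for the following reasons.

\begin{enumerate}
\item In Lemma~\ref{lem:coarse}, $\sum_x\pi_x$ is piecewise affine in $1/\lambda$ with polynomially many pieces. So $\lambda$ can be found directly.
\item Each divergence in Step 1 is the mean of a log-likelihood ratio that is at most $\log d$, and is below $-u$ with probability at most $e^{-u}$. A sample average estimates it within 1.
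\item The rows of $J_{U,s}$ sum to zero, and its off-diagonal entries are $-\int_0^s\E[p_xp_y]\,dt$. For $H_G$, sampling $t$ uniformly from $[0,s_G]$ expresses each such entry as the mean of a variable bounded by $d$.
\item For $A$, sample $S$ and substitute $t=u/\|g_x-g_y\|^2$. Distinct $x,y\in S$ satisfy $\lambda/\|g_x-g_y\|^2\le4d$, and $\E[p_xp_y]\le e^{-u/8}$ by~\eqref{eq:post}. We may therefore truncate at $u=O(\log(d/\xi))$, after which each off-diagonal entry is the mean of a polynomially bounded variable.
\end{enumerate}

Hoeffding's inequality now gives a symmetric estimate of $H$ within $\xi/2$ in operator norm. Clipping its eigenvalues to $[0,1]$ gives $\hat H$. Finite precision suffices. Rounding $\tZ_{k-1}$ with error at most $\xi\|\tY\|$ changes~\eqref{eq:lower} by $O(\xi\|\tY\|^2)$ per mode. An error $\xi$ in total variation when sampling changes the expected loss by at most $\xi\|\tY\|^2$. Both are absorbed by reducing $\xi$ by a constant factor. Finally, $K\le\log_2N$.

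\end{document}
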